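# A CONVERSE OF THE IDR THEOREM FOR STATIONARY SHORT RECURRENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The induced dimension reduction (IDR) theorem shows that a fixed space of shadow vectors is sufficient, barring breakdown, to make a short recurrence terminate. We prove a converse. We consider real recurrences that apply a fixed Richardson step to an affine combination of the last $s+1$ residuals. The coefficients are arbitrary rational functions of these residuals, the same at every step and in every dimension, and the newest and oldest residuals both enter the combination. Suppose that, in infinitely many dimensions $N$, the recurrence terminates for almost all matrices and almost all choices of the $s+1$ starting vectors. If it does so within $2N$ steps, or if $s+1$ is prime, then it has a fixed shadow space of some dimension $\sigma\ge1$, and its termination time is $(s+1)N/\sigma+O(1)$. For every $s$, it follows that IDR($s$) is the only recurrence in this class that attains $N+N/s$. Every other one needs at least $N+2N/(s-1)-O(1)$ steps if $s>1$, and fails to terminate in all large dimensions if $s=1$.

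**Key words.** iterative methods, induced dimension reduction, short recurrences, finite termination, Anderson acceleration, Faber–Manteuffel theorem

**AMS subject classifications.** 65F10, 65B99, 39A70

## 1. Introduction.

For a symmetric positive definite system
$$Ax=b$$
of order $N$, the conjugate gradient method combines three properties: its recurrences are short, its iterates are optimal, and it terminates in exact arithmetic. For general matrices the first two are incompatible. Faber and Manteuffel [4] determined the exceptions; see also [8].

The first and third properties are compatible. Bi-CG and its relatives terminate, barring breakdown, after $2N$ matrix-vector products. Sonneveld and van Gijzen [15] argued that faster methods might be found by starting from a different principle. Building on [18], they obtained IDR($s$), which generically needs $N+N/s$ products, as does the method of Yeung and Chan [19]. IDR($s$) was later described in Lanczos and Petrov–Galerkin terms [6, 13, 14].

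All these methods impose orthogonality to auxiliary *shadow vectors*. These vectors may be unrelated to the problem, and they can cause breakdown. One would like to know whether they are necessary, or whether some other way of computing the coefficients, perhaps a highly nonlinear one, terminates as soon or sooner.

We study this question for recurrences of the form
$$v_n=\sum_{i=1}^{s+1}\alpha_i(r_{n-1},\dots,r_{n-s-1})\,r_{n-i},\qquad r_n=Bv_n,\qquad \sum_i\alpha_i=1. \tag{1.1}$$
Here $B=I-\omega A$ with a fixed $\omega\neq0$, and $r_n$ is the residual of $x_n=\sum_i\alpha_i(x_{n-i}+\omega r_{n-i})$. The class contains IDR($s$) with constant $\omega$. It also contains the windowed methods of Anderson [1] and Pulay [10], with their weighted, sketched, and regularized forms; see [12] for a survey. We allow the $\alpha_i$ to be any rational functions that are consistent across dimensions, provided the first and last are not identically zero. The IDR theorem needs no relation among the starting residuals $r_0,\dots,r_s$, and we likewise ask for termination from generic starting residuals.

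Our main result is that, in this class, termination within $2N$ steps in infinitely many dimensions forces a fixed shadow space. If $s+1$ is prime, as for the values $s=1,2,4,6$ tested in [15], no bound on the number of steps is needed. In both cases the dimension of the shadow space determines the termination time up to an additive constant.

Earlier results address different questions. The Faber–Manteuffel theorem prescribes the orthogonality conditions and classifies the matrices. We prescribe no orthogonality and derive it. Greenbaum [5] showed that a single run of a three-term recurrence, of length up to about $N/2$, can be reproduced by the two-sided Lanczos process with a left vector fitted to that run. Our shadow space is the same for all matrices, starts, and steps. Dereziński, Epperly, and Meyer [2] proved that transpose-free solvers need $N$ products in the worst case, without restricting storage. For Anderson acceleration, the untruncated method is essentially GMRES [17], and work on fixed windows concerns convergence factors [3, 7].

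Section 2 defines the class and states the results. In section 3 we attach to each recurrence a rate of dimension reduction that does not involve the matrix. Section 4 contains the main argument, in which a sufficiently large rate is shown to produce shadow vectors. In section 5 we relate the rate to the termination time and complete the proofs. Examples follow in section 6 and concluding remarks in section 7.

## 2. The converse IDR theorem.

### 2.1. Rules and shadow spaces.

Throughout, $s\ge1$ and $t=s+1$. We embed $\mathbb R^N$ in $\mathbb R^{N+1}$ by appending a zero and write $\mathbb R^\infty$ for the union. A *window* is a tuple $W=(w_1,\dots,w_t)$ of vectors, listed newest first.

DEFINITION 2.1. *A* rule of depth $s$ *consists of real functions $a_1,\dots,a_t$ on $(\mathbb R^\infty)^t$, polynomial on each $(\mathbb R^N)^t$, such that none of $a_1$, $a_t$, and $a_0=a_1+\dots+a_t$ vanishes identically. We put*
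$$\alpha_i=a_i/a_0,\qquad V(W)=\sum_{i=1}^t\alpha_i(W)w_i .$$
*The rule is* defined *at $W$ if $a_0(W)\ne0$. The window is* regular *if $a_0a_1a_t$ is nonzero at $W$.*

No bound is placed on the degrees. We always take $N$ so large that regular windows exist in $\mathbb R^N$.

The *shadow space* $\mathcal P$ of a rule is the space of linear functionals $p$ on $\mathbb R^\infty$ such that $p(V(W))=0$ wherever the rule is defined. Let $\sigma=\dim\mathcal P$. For $t$ independent functionals $p_j$, the matrix $(p_j(w_i))$ is generically nonsingular, so $\sigma\le s$. If $\sigma=s$, then for generic $W$ the affine hull of $W$ contains exactly one point annihilated by $\mathcal P$. The rule then coincides, as a rational function, with that of IDR($s$).

The *termination time* $T(N)$ is the least $T$ with the following property: for all $(B,r_0,\dots,r_s)$ in some nonempty open subset of $\mathbb R^{N\times N}\times(\mathbb R^N)^t$, the recurrence (1.1) is defined up to $r_T$, and $r_T=0$. If there is no such $T$, then $T(N)=\infty$.

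Each $r_n$ is a rational function of the data. Hence $r_{T(N)}$ vanishes wherever it is defined. For the same reason, $T(N)$ is finite as soon as the recurrence terminates on a set of data of positive measure.

### 2.2. The direct statement.

Part (i) below restates the IDR theorem and the count of [15] in our setting. Part (ii) checks that termination is not always preceded by breakdown.

PROPOSITION 2.2. *Let $\sigma\ge1$ and let $N$ be sufficiently large.*

(i) *If $T(N)$ is finite, then $T(N)\le t\lceil N/\sigma\rceil$.*

(ii) *If the $a_i$ depend only on the numbers $p(w_j)$, $p\in\mathcal P$, and $\sigma$ divides $N$, then $T(N)=tN/\sigma$.*

*Proof.* Let the rows of $P\in\mathbb R^{\sigma\times N}$ represent a basis of $\mathcal P$, and let $k=\lceil N/\sigma\rceil$. For nonsingular $B$ put
$$\mathcal G_j=\{r: PB^{-1}r=\dots=PB^{-j}r=0\}.$$
Since $B^{-1}r_n=v_n$ and $Pv_n=0$, induction gives $r_n\in\mathcal G_j$ for $n\ge jt$. We have $\mathcal G_k=\{0\}$ when $B^{-1}$ shifts cyclically, by $\sigma$ places, a basis of rows that extends $P$. Hence $\mathcal G_k=\{0\}$ for generic $B$, which proves (i).

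For (ii), fix such a $B$ and choose generic vectors $\mu_0,\dots,\mu_{kt-1}\in\mathbb R^\sigma$. Prescribing $Pr_n=\mu_n$ fixes all coefficients through step $kt$. The rows of $P,PB^{-1},\dots,PB^{1-k}$ form a basis. So for $(k-1)t\le n<kt$ there is an $r_n\in\mathcal G_{k-1}$ with $Pr_n=\mu_n$.

Now solve $B^{-1}r_n=\sum_i\alpha_ir_{n-i}$ for $r_{n-t}$, successively for $n=kt-1,\dots,t$. By downward induction, $r_n\in\mathcal G_{\lfloor n/t\rfloor}$ and $Pr_n=\mu_n$ for all $n<kt$. This run is therefore defined through step $kt$ and has no earlier zero residual. The same holds for nearby data. ∎

### 2.3. The converse.

Let $\tau$ be the largest proper divisor of $t$. Thus $\tau=1$ if $t$ is prime, and $t/(\tau-1)>2$ otherwise. The constants in the next three statements depend only on the rule.

THEOREM 2.3 (converse IDR theorem). *Suppose that a rule of depth $s$ has $T(N)<\infty$ for infinitely many $N$. Then at least one of the following holds:*

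(i) *$\sigma\ge1$, and $T(N)=tN/\sigma+O(1)$ for all $N$ for which $T(N)$ is finite.*

(ii) *$t$ is composite, and $T(N)\ge tN/(\tau-1)-O(1)$.*

*In particular,* (i) *holds if $s+1$ is prime, and it holds for any $s$ if $T(N)\le2N$ for infinitely many $N$.*

Since $\tau-1\le s-1$, the theorem gives a uniqueness statement at every depth.

COROLLARY 2.4. *Consider a rule of depth $s$ that is not an IDR($s$) rule. If $s=1$, then $T(N)=\infty$ for all large $N$. If $s>1$, then*
$$T(N)\ge N+\frac{2N}{s-1}-O(1).$$

A rule is *scale invariant* if $\alpha_i(cW)=\alpha_i(W)$ for $c\ne0$. For such a rule, the absence of shadow vectors leads to stagnation.

THEOREM 2.5. *Let a scale invariant rule have $\sigma=0$. There are positive constants $Q,c_1,c_2,c_3$ with the following property. Let $N\ge Q$ and $T\ge t$. If $t$ is composite, assume also that $T\le tN/(\tau-1)-c_3$. Then, on a nonempty open set of nonsingular matrices $A$ of order $N$ and starting windows, the recurrence is defined up to $r_T$, and*
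$$c_1\le\|r_n\|\le c_2,\qquad 0\le n\le T.$$

*Remark.* The proof starts from a periodic sequence of independent vectors. Such a sequence satisfies $Cr_n=v_n$ for some matrix $C$. If $C$ were nonsingular, the sequence would be a run of (1.1) that never terminates. We shall study the obstruction to perturbing $C$ into a nonsingular matrix and recover the shadow space from it.

## 3. Dimension reduction without the matrix.

### 3.1. The reduction rate.

Let $r=(r_n)$ be any sequence of vectors whose windows are all regular; we call such a sequence *regular*. It need not come from a matrix. Write $W_n=(r_{n-1},\dots,r_{n-t})$ and $\alpha_{n,i}=\alpha_i(W_n)$, and define an operator on sequences by
$$(Ef)_n=\sum_{i=1}^t\alpha_{n,i}f_{n-i}.$$
It depends on $r$, and $(Er)_n=V(W_n)$. Because $\alpha_{n,t}\ne0$,
$$(E^jf)_n=c\,f_{n-jt}+(\text{a combination of later entries of }f),\qquad c\ne0. \tag{3.1}$$

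The *jet* $J_nf$ is the family of vectors $(E^jf)_{n-i}$ with $j\ge0$ and $0\le i\le s$. We give this entry the *weight* $jt+i$. By (3.1), for fixed $E$, the entries of weight less than $k$ arise from $f_{n-k+1},\dots,f_n$ by an invertible triangular map.

Taking $f=r$, and letting $E$ vary with $r$, gives a nonlinear map between spaces of equal dimension:
$$\Gamma_k:(r_{n-k+1},\dots,r_n)\longmapsto(\text{entries of }J_nr\text{ of weight}<k).$$
Let $\kappa[a,b]$ be the dimension of the kernel of $D\Gamma_{b-a+1}$ at $(r_a,\dots,r_b)$. We write $\partial_h$ for the derivative with respect to $r$ in the direction of a sequence $h$. If $r$ takes its values in a subspace $U$, then
$$\partial_h(E^jr)\equiv E^jh \pmod U. \tag{3.2}$$
By (3.1), kernel vectors also take their values in $U$. Thus $\kappa[a,b]$ does not depend on the ambient dimension.

LEMMA 3.1. *Let $r$ be regular on $[a,b]$, and let $C$ be a matrix with $Cr_n=(Er)_n$ for $a+t\le n\le b$. Put*
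$$L_Ch=\partial_h(Er)-Ch,\qquad u^j=\partial_h(E^jr)-C^jh .$$

(i) *Wherever the two sides are defined, $u^j=\sum_{l=0}^{j-1}C^lE^{j-1-l}L_Ch$.*

(ii) *The vectors $u^j_{b-i}$ with $j\ge1$, $0\le i\le s$, and $jt+i\le b-a$ arise from the vectors $(L_Ch)_n$, $a+t\le n\le b$, by an invertible linear map.*

(iii) *The kernel of $D\Gamma_{b-a+1}$ consists of the solutions of $L_Ch=0$ that vanish on $[b-s,b]$.*

(iv) *If $b-a>t$, then*
$$0\le\kappa[a,b]-\kappa[a,b-1]\le\kappa[a+1,b]-\kappa[a+1,b-1].$$

*Proof.* The matrix $C$ commutes with $E$ and $\partial_hE$, and $E^jr=C^jr$. The product rule gives $u^{j+1}=C^jL_Ch+Eu^j$ with $u^0=0$. This proves (i).

By (i) and (3.1), $u^j_{b-i}$ is a nonzero scalar multiple of $(L_Ch)_{b-i-(j-1)t}$ plus terms with later indices. This proves (ii). The jet entries with $j=0$ are the last $t$ vectors themselves, so (iii) follows.

By (iii), the kernel on $[a,b-1]$, extended by zero, is the subspace $h_{b-t}=0$ of the kernel on $[a,b]$. Hence $\kappa[a,b]-\kappa[a,b-1]$ is the dimension of the space of possible values of $h_{b-t}$. Restriction to $[a+1,b]$ preserves kernel vectors and this value, which proves (iv). ∎

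Let $\kappa_k$ be the minimum of $\kappa$ over all regular sequences of length $k$ in $\mathbb R^\infty$. For large $N$ it is attained on a nonempty Zariski open subset of $(\mathbb R^N)^k$. A generic sequence is linearly independent, so a matrix $C$ as in the lemma exists for it. By (iv), the integers $\kappa_{k+1}-\kappa_k$ are nonnegative and nonincreasing for $k\ge t$. Hence there are integers $d\ge0$ and $k_0\ge t$ such that
$$\kappa_{k+1}-\kappa_k=d\qquad(k\ge k_0). \tag{3.3}$$
We call $d$ the *reduction rate* of the rule.

*Remark.* With $C=B^{-1}$, part (iii) says that $\kappa$ counts the infinitesimal changes of the starting window that the recurrence has forgotten. So $d$ is the number of dimensions lost per step once an initial phase has passed, in a space of very large dimension.

### 3.2. A periodic reference sequence.

Let $\mathcal R\subset\mathbb R^\infty$ be the sum of the ranges of $DV(W)$ over all regular windows, and let $\hat\sigma$ be its codimension. A functional $p$ annihilates $\mathcal R$ exactly when $p\circ V$ is constant. We have
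$$DV(W)(h,0,\dots,0)\equiv\alpha_1(W)h\pmod{\operatorname{span}W}, \tag{3.4}$$
and therefore $\sigma\le\hat\sigma\le t$.

LEMMA 3.2. *There are a prime $Q>t^2$ and a regular sequence $\rho=(\rho_n)_{n\in\mathbb Z}$ of period $Q$ in $U=\mathbb R^Q$ such that*

(i) *$\rho_1,\dots,\rho_Q$ is a basis of $U$;*

(ii) *$\kappa[a,b]=\kappa_{b-a+1}$ on every interval;*

(iii) *the space $\mathcal R_U=\sum_nDV(W_n)U^t$, formed with the windows of $\rho$, has codimension at most $\hat\sigma$ in $U$.*

*Proof.* For large $Q$, each of the following is a nonempty Zariski open condition on $(\rho_1,\dots,\rho_Q)$: regularity, property (i), and property (ii) for intervals of length at most $k_0+1$.

We show that (iii) also holds on such a set. Fix a regular window $W$. By (3.4), $\mathcal R\cap\operatorname{span}W$ has codimension $\hat\sigma$ in $\operatorname{span}W$. This intersection lies in the span of finitely many vectors $DV(W')H'$ with $W'$ regular. For large $Q$, all the windows $W,W'$ and directions $H'$ lie in $U^t$, and the windows fit into disjoint positions of one period.

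The sum of the ranges at these positions contains $\mathcal R\cap\operatorname{span}W$. Together with $\operatorname{span}W$ it spans $U$, by (3.4). Its codimension is therefore at most $\hat\sigma$, and this rank condition is Zariski open.

Choose $\rho$ satisfying all these conditions. If (ii) holds up to length $k\ge k_0+1$, then Lemma 3.1(iv) bounds $\kappa$ on an interval of length $k+1$ by $2\kappa_k-\kappa_{k-1}=\kappa_{k+1}$. The lemma applies because (i) and periodicity provide a matrix $C$. Minimality gives equality, and (ii) follows by induction. ∎

We fix $Q$ and $\rho$, and define $C_0$ on $U$ by $C_0\rho_n=(E\rho)_n$. From now on, coefficients and derivatives are evaluated at $r=\rho$.

By (ii), each map $\Gamma_k$ on $U^k$ has maximal rank at $\rho$. Its rank is thus locally constant, and any left null vector $\lambda$ of $D\Gamma_k$ extends to a smooth family of left null vectors. Differentiating the identity $\lambda D\Gamma_k=0$ gives
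$$\lambda\,\partial_g\partial_h\Gamma_k=0\quad\text{for all }h,\qquad\text{whenever }\lambda D\Gamma_k=0\text{ and }\partial_g\Gamma_k=0. \tag{3.5}$$

## 4. Polynomial relations.

In this section all perturbations take their values in $U$.

### 4.1. Transfer matrices.

Let $\pi$ be a polynomial matrix with $t$ rows $\pi_i(z)=\sum_j\pi_{ij}z^j$, $0\le i\le s$. Its *weight* is the largest $jt+i$ with $\pi_{ij}\ne0$. It defines a functional on jets,
$$\langle\pi,J_nf\rangle=\sum_{i,j}\pi_{ij}(E^jf)_{n-i}.$$
We write $\pi(C)$ for the matrix with rows $\sum_j\pi_{ij}C^j$.

Let $e_0,\dots,e_s$ be the unit vectors of $\mathbb R^t$, and define $M_n\in\mathbb R[z]^{t\times t}$ by
$$M_ne_i=e_{i+1}\quad(i<s),\qquad M_ne_s=\frac1{\alpha_{n,t}}\Big(ze_0-\sum_{i=1}^s\alpha_{n,i}e_i\Big).$$
Solving the definition of $E$ for its oldest term gives $\langle\pi,J_{n-1}f\rangle=\langle M_n\pi,J_nf\rangle$. With $G_\ell=M_\ell\cdots M_1$, we obtain
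$$\langle\pi,J_0r\rangle=\langle G_\ell\pi,J_\ell r\rangle . \tag{4.1}$$
This holds for every regular $r$ when $G_\ell$ is formed from $r$.

Multiplication by $M_n$ raises the weight by exactly one, and it multiplies the leading row $\pi_{ij}$ by a nonzero scalar. Hence $G=G_Q$ raises the weight by exactly $Q$. By periodicity, $G_{jQ}=G^j$.

LEMMA 4.1. *Let $\mathcal S\subset\mathbb R[z]^{t\times w}$ be a real subspace with $G\mathcal S\subset\mathcal S$. Then $\mathcal S$ is a free $\mathbb R[G]$-module of finite rank $\nu$. Its elements of weight less than $k$ form a space of dimension $\nu k/Q+O(1)$.*

*Proof.* Let $Y_k\subset\mathbb R^w$ be the space of coefficients of weight $k$ of the elements of weight at most $k$, with $Y_k=0$ for $k<0$. Then $Y_k\subset Y_{k+Q}$, so these spaces are eventually periodic. For each $k$, choose elements of weight $k$ whose leading rows extend a basis of $Y_{k-Q}$ to one of $Y_k$. This gives finitely many elements, say $\nu$. Their images under the powers of $G$ form a real basis of $\mathcal S$ adapted to the weights. Both assertions follow. ∎

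Let $\mathbb K=\mathbb R(z)$ and $\mathbb L=\mathbb K[G]$. The use of $\mathbb L$ follows the spectral theory of periodic difference operators [16], where it is the function field of the spectral curve.

LEMMA 4.2. *$\mathbb L$ is a field, and $\mathbb K^t$ is one-dimensional over it. It is the centralizer of $G$ in $\mathbb K^{t\times t}$, and*
$$[\mathbb L:\mathbb K]=t,\qquad[\mathbb L:\mathbb R(G)]=Q .$$

*Proof.* For a nonzero polynomial vector $x$, the weights of $x,Gx,\dots,G^sx$ are distinct modulo $t$, since $Q$ is prime to $t$. Multiplication by a nonzero scalar polynomial preserves the weight modulo $t$. These vectors are therefore independent over $\mathbb K$. So every nonzero vector is cyclic for $G$, which gives all assertions but the last.

By Lemma 4.1, $\mathbb R[z]^t$ has rank $Q$ over $\mathbb R[G]$. Its $\mathbb R(G)$-span is finite-dimensional, and each nonzero polynomial in $z$ acts on this span injectively, hence bijectively. The span is thus all of $\mathbb K^t$. ∎

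### 4.2. Relations and loops.

Define
$$\Lambda=\{\pi\in\mathbb R[z]^{t\times Q}:\langle\pi,\partial_hJ_0r\rangle=0\text{ for all }h\},\qquad
\Lambda_0=\{\pi\in\Lambda:\pi(C_0)=0\}.$$
The elements of $\Lambda$ of weight less than $k$ are the left null vectors of $D\Gamma_k$. They form a space of dimension $\kappa_k=dk+O(1)$. The subspace $\Lambda_0$ has codimension at most $tQ$ in $\Lambda$.

Since $E^j\rho=C_0^j\rho$, for every $X\in\mathbb R[z]^{t\times t}$ and every $n$ we have
$$\pi(C_0)=0\quad\Longrightarrow\quad (X\pi)(C_0)=0\ \text{ and }\ \langle X\pi,J_n\rho\rangle=0. \tag{4.2}$$

Let $\ell$ be a positive multiple of $Q$. A *loop of length* $\ell$ is a sequence $g$ supported in $[1,\ell-t]$ with $L_{C_0}g=0$. By Lemma 3.1(iii), loops are the kernel vectors on $[1-t,\ell]$ that also vanish on $[1-t,0]$. They therefore form a space of dimension at least
$$\kappa_{\ell+t}-tQ=d\ell-O(1). \tag{4.3}$$
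By Lemma 3.1(i), each loop satisfies $\partial_gJ_\ell r=0$.

The next lemma is the central observation: every loop gives a symmetry of $\Lambda_0$.

LEMMA 4.3. *The space $\Lambda_0$ is invariant under left multiplication by $G$, and by $\partial_gG_\ell$ for every loop $g$ of length $\ell$.*

*Proof.* Let $\pi\in\Lambda_0$. Differentiating (4.1) along $h$ gives
$$0=\langle(\partial_hG_\ell)\pi,J_\ell\rho\rangle+\langle G_\ell\pi,\partial_hJ_\ell r\rangle .$$
The first term vanishes by (4.2). By periodicity, it follows that $G_\ell\pi\in\Lambda_0$.

Now take the mixed derivative of (4.1) along $g$ and $h$. The left side involves only $r_n$ with $n\le0$, where $g$ vanishes. Thus
$$0=\langle(\partial_g\partial_hG_\ell)\pi,J_\ell\rho\rangle+\langle(\partial_hG_\ell)\pi,\partial_gJ_\ell r\rangle+\langle G_\ell\pi,\partial_g\partial_hJ_\ell r\rangle+\langle(\partial_gG_\ell)\pi,\partial_hJ_\ell r\rangle .$$
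The first term vanishes by (4.2), and the second because $\partial_gJ_\ell r=0$. The third vanishes by (3.5), applied to the left null vector $G_\ell\pi$ with $k$ large. So the fourth vanishes for all $h$. Together with (4.2), this gives $(\partial_gG_\ell)\pi\in\Lambda_0$. ∎

LEMMA 4.4. *If $g$ is a loop of length $\ell$ and $\partial_gG_\ell=\chi(z)I$ for a scalar polynomial $\chi$, then $g=0$.*

*Proof.* Put $\boldsymbol\alpha_n=\sum_{i=1}^t\alpha_{n,i}e_{i-1}$. Then $zM_n^{-1}=\boldsymbol\alpha_ne_0^T+O(z)$, and therefore
$$z^{\ell-n+1}M_n^{-1}\cdots M_\ell^{-1}=\alpha_{n+1,1}\cdots\alpha_{\ell,1}\,\boldsymbol\alpha_ne_0^T+O(z). \tag{4.4}$$
By regularity, $\operatorname{tr}G_\ell^{-1}$ has a pole of order exactly $\ell$ at zero. On the other hand, $\det G_\ell=\pm z^\ell/\prod_n\alpha_{n,t}$, so
$$\chi\operatorname{tr}G_\ell^{-1}=\frac{\partial_g\det G_\ell}{\det G_\ell}$$
is independent of $z$. Hence $z^\ell$ divides $\chi$. But $\partial_gG_\ell$ has weight at most $\ell+s$, so $\deg\chi\le\ell/t$. Thus $\chi=0$.

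Suppose that $n\in[1,\ell]$ is the first index with $\partial_g\boldsymbol\alpha_n\ne0$. The derivative of the left side of (4.4) then vanishes. So $\partial_g(c\,\boldsymbol\alpha_n)=0$, where $c=\alpha_{n+1,1}\cdots\alpha_{\ell,1}\ne0$. The entries of $\boldsymbol\alpha_n$ sum to one, which gives $\partial_gc=0$ and then $\partial_g\boldsymbol\alpha_n=0$. This is a contradiction.

Consequently $\partial_gE=0$, and the loop equation becomes $Eg=C_0g$. Since $g$ vanishes on $[\ell-s,\ell]$, backward substitution gives $g=0$. ∎

### 4.3. The algebra of symmetries.

We use the following standard theorem, which is due to Posner [9] and was sharpened by Formanek and Rowen. The dimension bound comes from the theorems of Kaplansky and Amitsur–Levitzki. All of these can be found in [11, Chap. 1].

*Let $\mathcal A$ be a subring, with identity, of the $t\times t$ matrices over a field. Suppose that $\mathcal A$ is prime, that is, $X\mathcal AY=0$ with $X,Y\in\mathcal A$ implies $X=0$ or $Y=0$. Let $\mathbb F$ be the field of fractions of its center. Then inverting the nonzero central elements of $\mathcal A$ gives a simple algebra with center $\mathbb F$ and of dimension at most $t^2$ over $\mathbb F$.*

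We also use the double centralizer theorem in the following form. If a subfield of a finite-dimensional central simple algebra is its own centralizer, and has degree $m$ over the center, then the algebra has dimension $m^2$.

PROPOSITION 4.5. *If $d=0$, then $\Lambda_0=\{0\}$. If $d\ge1$, then the following hold.*

(i) *There are $d$ columns such that an element of $\Lambda_0$ that vanishes in these columns is zero.*

(ii) *Suppose that $d\ge\tau$. Then there is a $d$-dimensional $\mathbb K$-subspace $\mathcal N\subset\mathbb K^{1\times Q}$ such that any finitely many $t\times Q$ matrices with rows in $\mathcal N$ can be brought into $\Lambda_0$ by a common nonzero factor from $\mathbb R[z]$.*

*Proof.* By Lemmas 4.1 and 4.3, $\Lambda_0$ is free of rank $dQ$ over $\mathbb R[G]$. This settles the case $d=0$. For $d\ge1$, consider the real algebra
$$\mathcal A=\{X\in\mathbb R[z]^{t\times t}:X\Lambda_0\subset\Lambda_0\}.$$
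It contains $G$ and the matrices $\partial_gG_\ell$. By (4.3) and Lemma 4.4, the latter form a space of dimension at least $d\ell-O(1)$, and they have weight at most $\ell+s$. Lemma 4.1 gives
$$\operatorname{rank}_{\mathbb R[G]}\mathcal A\ge dQ>t^2. \tag{4.5}$$

The algebra $\mathbb K\mathcal A$ contains $\mathbb L$. It therefore acts irreducibly on $\mathbb K^t$ and is simple. It follows that $\mathcal A$ is prime. Its center $Z$ commutes with $G$, so $Z$ and its field of fractions $\mathbb F$ lie in $\mathbb L$. By the quoted theorem, $\mathcal B=\mathbb F\mathcal A$ is central simple over $\mathbb F$, of dimension at most $t^2$.

Now $\mathbb F[G]\subset\mathcal B$ is a field between $\mathbb R(G)$ and $\mathbb L$. If it were $\mathbb R(G)$, then $\mathcal B$ would have dimension at most $t^2$ over $\mathbb R(G)$, contrary to (4.5). Since $[\mathbb L:\mathbb R(G)]=Q$ is prime, we conclude that
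$$\mathbb F[G]=\mathbb L\subset\mathcal B .$$

The elements of $Z$ are algebraic over $\mathbb R(G)$, so $\mathbb R(G)[Z]=\mathbb L$. Hence $\mathbb R(G)\Lambda_0$ is an $\mathbb L$-subspace of $\mathbb K^{t\times Q}\cong\mathbb L^Q$, and its dimension over $\mathbb L$ is $dQ/Q=d$. Such a subspace projects injectively onto some $d$ coordinates. This proves (i).

Next, $\mathbb K\subset\mathcal B$ is central, so $\mathbb K\subset\mathbb F$. Thus $m=[\mathbb L:\mathbb F]$ divides $t$. By the double centralizer theorem, $\mathcal B$ has dimension $m$ over $\mathbb L$, and so dimension $mQ$ over $\mathbb R(G)$. By Lemma 4.1, the polynomial matrices in $\mathcal B$ of weight at most $\ell+s$ form a space of dimension at most $m\ell+O(1)$.

This space contains the matrices $\partial_gG_\ell$ and the scalar matrices of degree at most $\ell/t$. By Lemma 4.4, these two subspaces intersect trivially. Letting $\ell\to\infty$ gives
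$$m\ge d+1/t .$$

If $d\ge\tau$, it follows that $m=t$. Then $\mathbb F=\mathbb K$, $Z\subset\mathbb R[z]$, and $\mathcal B=\mathbb K^{t\times t}$. The space $\mathbb K\Lambda_0$ is invariant under $\mathcal B$, so it consists of all matrices with rows in some subspace $\mathcal N$. It equals $\mathbb L\Lambda_0$, which has dimension $td$ over $\mathbb K$, so $\dim\mathcal N=d$. Finally, $\mathbb K$ is the field of fractions of $Z$, and $Z\Lambda_0\subset\Lambda_0$. A common denominator from $Z$ gives the factor in (ii). ∎

### 4.4. Recovery of the shadow vectors.

PROPOSITION 4.6. *If $d\ge\tau$, then $\hat\sigma\ge d$.*

*Proof.* Let $q(z)=\sum_{j=0}^Dq_jz^j$ be a polynomial row in $\mathcal N$ with leading coefficient $p=q_D\ne0$. We show that $p$ annihilates $\mathcal R_U$.

Put $\xi_0=e_0$ and $\xi_n=M_0M_{-1}\cdots M_{n+1}e_0$ for $-Q<n<0$. Multiplying $q$ by a scalar polynomial only rescales $p$. By Proposition 4.5(ii), we may therefore assume that $\xi_nq\in\Lambda_0$ for $-Q<n\le0$. In particular $q(C_0)=0$, so $D\ge1$.

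We have $\sum_jq_j(E^jr)_n=\langle\xi_nq,J_0r\rangle$. Differentiate this identity. The term containing $\partial_h\xi_n$ vanishes by (4.2), and the other vanishes because $\xi_nq\in\Lambda$. By periodicity,
$$\sum_{j=0}^Dq_j\,\partial_h(E^jr)_n=0\qquad\text{for all }n\text{ and }h. \tag{4.6}$$

Let $h$ be supported at a single index $a$. Then the nonzero rows of $\partial_hE$, and the support of the scalar sequence $\beta=p\,\partial_h(Er)$, lie in $[a+1,a+t]$. For $j\ge1$,
$$\partial_h(E^jr)=E^{j-1}\partial_h(Er)+\sum_{l=1}^{j-1}E^{j-1-l}(\partial_hE)E^l\rho .$$
After this expansion, every term of (4.6) other than $E^{D-1}\beta$ vanishes for $n>a+(D-1)t$.

Suppose that $\beta\ne0$, and let $n_1\ge a+1$ be the last index in its support. By (3.1), $E^{D-1}\beta$ is nonzero at $n_1+(D-1)t$. This contradicts (4.6). Hence $\beta=0$ for every $a$ and $h$, and $p$ annihilates $\mathcal R_U$.

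Choose a polynomial basis of $\mathcal N$ with the least sum of degrees. Its $d$ leading coefficients are independent, since a dependence would allow one of the degrees to be lowered. Thus $\mathcal R_U$ has codimension at least $d$, and Lemma 3.2(iii) gives $\hat\sigma\ge d$. ∎

## 5. Termination and stagnation.

### 5.1. Long runs.

We now turn the reference sequence into actual runs of (1.1).

LEMMA 5.1. *Let $T\ge t$ and $N\ge Q+d(\lfloor T/t\rfloor+1)$, and let $\varepsilon>0$. There is a nonempty open set of data $(B,r_0,\dots,r_s)$ in dimension $N$, with $B$ and $I-B$ nonsingular, on which (1.1) is defined up to $r_T$ and*
$$\|r_n-\rho_{n-T}\|<\varepsilon,\qquad 0\le n\le T.$$

*Proof.* We work on the interval $[-T,0]$, with perturbations $h$ in $\mathbb R^N$. We first construct an extension $C$ of $C_0$ for which $L_C$ is surjective.

For $\pi\in\mathbb R[z]^{t\times N}$, let $\pi'$ consist of its first $Q$ columns. Let $\Pi$ be the finite-dimensional space of those $\pi$ of weight at most $T$ for which
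$$\langle\pi,\partial_hJ_0r\rangle=0\ \text{ for all }h,\qquad \pi'(C_0)=0 .$$
This space does not depend on the extension. Taking $h$ with values in $U$ shows that $\pi'\in\Lambda_0$. If $\pi'=0$, then (3.2) gives $\langle\pi,J_0h\rangle=0$ for all $h$, and so $\pi=0$. By Proposition 4.5, an element of $\Pi$ is therefore determined by $d$ distinguished columns among the first $Q$.

Let $y_1,\dots,y_N$ be the unit vectors of $\mathbb R^N$. For each $k$ with $Q<k\le N$, choose an index $j(k)\le Q$ and a real number $z_k$. By the assumption on $N$, we can pair each distinguished column with $\lfloor T/t\rfloor+1$ distinct numbers. Consider the equations
$$\pi(z_k)(y_{j(k)}+\delta y_k)=0,\qquad Q<k\le N. \tag{5.1}$$
Elements of $\Pi$ have degree at most $\lfloor T/t\rfloor$. So for $\delta=0$ the only solution in $\Pi$ is $\pi=0$. The same is then true for some small $\delta\ne0$. For this $\delta$, define $C$ by
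$$C|_U=C_0,\qquad C(y_{j(k)}+\delta y_k)=z_k(y_{j(k)}+\delta y_k).$$

Suppose that $L_C$ is not surjective. By Lemma 3.1(ii), there are rows $\pi_{ij}$ with $j\ge1$ and $jt+i\le T$, not all zero, such that $\sum\pi_{ij}u^j_{-i}=0$ for all $h$. Put $\pi_{i0}=-\sum_{j\ge1}\pi_{ij}C^j$. The resulting matrix $\pi$ is a nonzero element of $\Pi$ with $\pi(C)=0$. It therefore satisfies (5.1), a contradiction.

The equations $(Er)_n=Cr_n$, $-T+t\le n\le0$, thus have the solution $\rho$, and their derivative with respect to $r$ is surjective there. By the implicit function theorem, they have a solution near $\rho$ for every matrix $\widetilde C$ near $C$. Choose $\widetilde C$ with neither $0$ nor $1$ as an eigenvalue, put $B=\widetilde C^{-1}$, and shift the indices by $T$. The required properties hold for these data and persist under small perturbations. ∎

For small $\varepsilon$, none of the residuals in the lemma is zero. By rationality, $T(N)>T$. Hence, for $N\ge Q$,
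$$T(N)=\infty\quad\text{if }d=0,\qquad T(N)\ge t\Big\lfloor\frac{N-Q}{d}\Big\rfloor\quad\text{if }d\ge1. \tag{5.2}$$

### 5.2. Proofs of the theorems.

*Proof of Theorem 2.3.* By (5.2), $d\ge1$. If $d<\tau$, then $t$ is composite, and (5.2) gives (ii).

Let $d\ge\tau$, so that $\hat\sigma\ge d$ by Proposition 4.6. Take $N\ge Q$ with $T=T(N)$ finite, and a run defined up to $r_T$ with $B$ nonsingular. Then $v_T=0$, so $V$ takes the value zero. Whenever $p\circ V$ is constant, the constant must therefore be zero. Thus $\sigma=\hat\sigma\ge d\ge1$. For large $N$ with $T(N)$ finite, (5.2) and Proposition 2.2(i) give
$$t\Big\lfloor\frac{N-Q}{\sigma}\Big\rfloor\le T(N)\le t\Big\lceil\frac N\sigma\Big\rceil ,$$
which is (i). The last assertion follows because $t/(\tau-1)>2$ for composite $t$. ∎

*Proof of Theorem 2.5.* The map $V$ is homogeneous of degree one, so a constant $p\circ V$ is zero. Thus $\hat\sigma=\sigma=0$, and Proposition 4.6 gives $d\le\tau-1$. In particular, $d=0$ if $t$ is prime. Lemma 5.1 applies in the stated range, with $c_3=t(Q+1)$. Take $\varepsilon=\frac12\min_n\|\rho_n\|$. ∎

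## 6. Examples.

### 6.1. Least squares coefficients.

Anderson acceleration takes for $V(W)$ the point of least Euclidean norm in the affine hull of $W$. By Cramer's rule, this is a scale invariant rule in the sense of Definition 2.1. It commutes with orthogonal transformations. The restriction of $\mathcal P$ to $\mathbb R^N$ is therefore an orthogonally invariant space of dimension at most $s$, which is zero for $N>s$. Hence $\sigma=0$, and Theorem 2.5 applies. The same argument gives $\sigma=0$ for every rule computed only from inner products of the residuals with each other.

One may instead minimize $\|Pv\|$, where $P$ has $w$ fixed independent rows. For $w=s$ this is IDR($s$). For $w>s$, changing the window by vectors in the kernel of $P$ leaves the coefficients unchanged, so $\mathcal P$ lies in the row space of $P$. Invariance under orthogonal transformations of $\mathbb R^w$ then gives $\sigma=0$. When $s+1$ is prime, a single additional test vector thus destroys finite termination in all large dimensions.

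### 6.2. Smaller shadow spaces.

Let $1\le\sigma\le s$. Replace the oldest $t-\sigma$ vectors of the window by their mean, and apply the IDR($\sigma$) rule to the resulting $\sigma+1$ vectors. This is a rule of depth $s$ with a shadow space of dimension $\sigma$. By Proposition 2.2(ii), $T(N)=tN/\sigma$ for large multiples $N$ of $\sigma$. So every ratio allowed by Theorem 2.3(i) occurs.

### 6.3. Breakdown.

Let $p\in\mathcal P$ be nonzero. For large $N$ there is an orthonormal window with $p(w_1)=\dots=p(w_t)\ne0$. Near this window, the equations $\sum_i\alpha_i=1$ and $\sum_i\alpha_ip(w_i)=0$ force the coefficients to be unbounded. This is the breakdown of type 1 described in [15].

By Theorem 2.3, it occurs for every rule that terminates within $2N$ steps in infinitely many dimensions. Within our class, a regularization that bounds the coefficients must give up that property.

## 7. Concluding remarks.

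For stationary rational recurrences of the form (1.1), started from generic windows, we have shown the following.

1. Termination within $2N$ steps, in infinitely many dimensions, is possible only through a fixed shadow space. When $s+1$ is prime, the same holds without a bound on the number of steps.
2. At every depth, IDR($s$) is the unique recurrence with the shortest asymptotic termination time. For every other one, the excess over $N$ is more than twice as large in high dimensions.

The classification is incomplete in one respect. When $s+1$ is composite, we have not excluded rules without shadow vectors that terminate after at least $(s+1)N/(\tau-1)-O(1)$ steps. We know of no such rule. The first open case is $s=3$, where it would need at least $4N-O(1)$ steps.

The hypotheses also limit the scope. The results concern real exact arithmetic and a fixed $\omega$. They do not cover rules that change from step to step, rules that keep information outside the window, or methods that terminate only from specially prepared starting vectors. Whether shadow vectors are necessary in those settings remains open.
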